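# Carathéodory's Theorem on Hadamard Manifolds: Rigidity and the Optimal Dimension-Free Substitute

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, it is shown that an $n$-dimensional Hadamard manifold has finite Carathéodory number if and only if $n\le 2$ or its sectional curvature is constant. This answers a question of Ledyaev, Treiman and Zhu. Every other Hadamard manifold contains a compact set $X$ whose closed convex hull has a point outside the closed convex hull of each countable closed subset of $X$. An approximate theorem is then established: if the curvature is at least $-\kappa$, every point of the convex hull of a set of diameter at most $1$ lies within $C(\kappa)/\sqrt{\log N}$ of the convex hull of at most $N$ of its points. When the dimension is unrestricted, this order is optimal, even for curvature arbitrarily close to $-1$. Finally, the results are applied to KKM maps.

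**Key Words and Phrases:** Hadamard manifold, convex hull, Carathéodory number, Maurey's lemma, KKM map.

**2010 Mathematics Subject Classifications:** 52A35, 52A55, 53C20, 53C24

---

## 1. Introduction

Carathéodory's theorem says that each point of the convex hull of a set $X\subset\mathbb R^n$ belongs to the convex hull of at most $n+1$ points of $X$. Its dimension-free counterpart, Maurey's lemma [20, 1], says that $N$ points suffice up to an error $\operatorname{diam}X/\sqrt N$.

The need for such results on Hadamard manifolds appears in equilibrium theory. In 2012, Colao et al. [6] studied equilibrium problems on these manifolds by means of a KKM lemma. In 2017, Rahimi, Farajzadeh and Vaezpour [21] weakened the compactness assumption of that lemma in constant curvature $-1$. Their main tool, [21, Theorem 3], is proved by extracting subsequences from convex combinations of one common length, so it rests on a Carathéodory bound. In curvature $-1$, the Klein model supplies this bound.

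The general case has remained open. In 2006, Ledyaev, Treiman and Zhu [16] proved Helly's theorem on Hadamard manifolds (see also [10]) and raised the corresponding question for Carathéodory's theorem. The question is recorded as unsolved by Bessenyei, Kertész and Lovas [3, Section 3] and by Bento, Cruz Neto and Melo [2, Section 2.2.2].

Other Euclidean properties of convex hulls are known to fail. Kristály et al. [14] showed that several convexity assumptions used in this literature force flatness. In 2022, Lytchak and Petrunin [18] proved that convex hulls of three points need not be closed for generic metrics in dimension at least three. In 2026, Goodwin [8] and Lytchak [17] found finite sets with noncompact closed convex hulls in CAT(0) spaces. These results do not determine how many points of $X$ are needed to generate one given point of its hull.

In this paper, we first settle the question for every Hadamard manifold. Except in dimension at most two and in constant curvature, no finite number of points suffices (Theorems 1 and 2). In particular, Carathéodory's theorem fails in $H^2\times\mathbb R$, in the complex hyperbolic plane, and for positive definite matrices of order at least two with the affine-invariant metric.

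The proof uses a convex hypersurface with exactly one vanishing principal curvature. In constant curvature, such a hypersurface is ruled by geodesics. Otherwise it can be chosen so that its null curves bend, and perturbations of its convex hull are then governed by a heat-type operator. Since heat spreads instantly, one point of the hull depends on a continuum of generating points.

We then determine what replaces Maurey's lemma. For sets of bounded diameter, under a lower curvature bound, the optimal dimension-free error has order $1/\sqrt{\log N}$ (Theorems 3 and 4). Thus accuracy $\varepsilon$ requires $\exp(\Theta(\varepsilon^{-2}))$ points in the worst case, whereas $O(\varepsilon^{-2})$ points suffice in Euclidean and hyperbolic spaces.

The paper is organized as follows. Section 2 collects definitions and standard facts. Section 3 contains the rigidity theorem, the approximate theorem and its optimality, and ends with an application to KKM maps.

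## 2. Preliminaries

In this section, we fix the notation and recall some known results (see [4, 22] for details). Throughout, $(M,g)$ is a smooth Hadamard manifold of finite dimension $n$, with distance $d$ and curvature tensor $R$. Convexity means geodesic convexity, and $\nabla^2$ is the Riemannian Hessian. The letters $c,C$ denote positive constants which may change from line to line.

The convex hull of $X\subset M$ is denoted by $\operatorname{co}X$, and its closure by $\overline{\operatorname{co}}\,X$. Put $X_0=X$, and let $X_{j+1}$ be the union of all geodesic segments with endpoints in $X_j$. Then $\operatorname{co}X=\bigcup_jX_j$, and each point of $X_j$ lies in the hull of at most $2^j$ points of $X$.

**Definition 1.** *The Carathéodory number of $M$ is the least $N$ such that, for every $X\subset M$, each point of $\operatorname{co}X$ lies in $\operatorname{co}Y$ for some $Y\subset X$ with $|Y|\le N$. It is infinite if there is no such $N$. For a nonempty bounded set $X$, put*

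$$\Delta_N(X)=\sup_{p\in \operatorname{co}X}\ \inf\{d(p,\operatorname{co}Y):Y\subset X,\ 1\le|Y|\le N\}.$$

The supremum is unchanged if $p$ ranges over $\overline{\operatorname{co}}\,X$.

**Proposition 1.** *[4, 22].*

*(i) The distance between two affinely parametrized geodesics is a convex function of the parameter. Hence the distance to a convex set is a convex function.*

*(ii) The nearest point projection $\pi$ onto a closed convex set $K$ is $1$-Lipschitz. A point $x\in K$ equals $\pi(z)$ if and only if $\langle\exp_x^{-1}z,\exp_x^{-1}y\rangle\le0$ for all $y\in K$.*

*(iii) We have $\nabla^2d^2(z,\cdot)\ge2g$. If the sectional curvature is at least $-\kappa$, then*
$$\nabla^2d^2(z,\cdot)\le2\big(1+\kappa\, d^2(z,\cdot)/3\big)g,$$
*and $\exp_z$ is Lipschitz on the unit ball with a constant depending only on $\kappa$.*

**Proposition 2.** *(Cartan, Schur). If $n\ge3$ and the curvature of $M$ is not constant, then $\langle R(u,v)v,w\rangle\ne0$ for some orthonormal vectors $u,v,w$.*

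Indeed, otherwise each operator $R(\cdot,v)v$ is scalar on $v^\perp$. Tangent planes sharing a line then have equal curvature, and Schur's theorem applies.

The next proposition gives the known positive cases. We recall the argument for completeness.

**Proposition 3.** *[2, 3]. If $n\le2$ or $M$ has constant curvature, then its Carathéodory number is at most $n+1$.*

*Proof.* In the flat case this is the classical theorem, and the Klein model reduces constant negative curvature to it.

Let $n=2$, let $X$ be finite, and let $p\in\operatorname{co}X\setminus X$. Each complete geodesic bounds two open convex half-planes, so $0$ belongs to the linear convex hull of $\exp_p^{-1}X$. If $0$ lies between two of these vectors, then $p\in X_1$. Otherwise $0$ is interior to a triangle with vertices $\exp_p^{-1}x_i$, where $x_1,x_2,x_3\in X$. The segment $[x_1,x_2]$ stays in the convex angle $x_1px_2$ and crosses the geodesic through $p$ and $x_3$. Hence $p$ lies between the crossing point and $x_3$. ◄

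We separate points from hulls by the following observation.

**Lemma 1.** *Let $\Psi$ be a $C^2$ function on an open convex set $U$. Suppose that $\nabla^2\Psi(\xi,\xi)>0$ whenever $\xi\ne0$ and $d\Psi(\xi)=0$. Then $\sup_{\operatorname{co}Y}\Psi=\sup_Y\Psi$ for every $Y\subset U$.*

*Proof.* The function $\Psi$ has no interior maximum on a nonconstant geodesic segment, so its sublevel sets are convex. ◄

## 3. Main results

We begin by constructing convex hypersurfaces with one vanishing principal curvature. This requires solving a degenerate elliptic equation. Related local problems are treated in [9] by Nash–Moser iteration. Here we use Kato's method of locally coercive equations [12].

Let $\mathbb T^n=(\mathbb R/2\pi\mathbb Z)^n$. Fix a smooth periodic function $q=q(x_1)\ge0$ which has mean value $1$ and vanishes for $|x_1|\le1$.

**Lemma 2.** *Put $s=2n+8$. There are $A,\varepsilon_0>0$ with the following property. Let $H(x,p,r)$ be smooth for $x\in\mathbb T^n$ and $|p|+|r|\le A$, where $p$ is a vector and $r$ is a symmetric matrix. Suppose that*
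$$\|H\|_{C^s}\le\varepsilon_0,\qquad e_1\otimes e_1+H_r\ge0.$$
*Then there is $W\in C^6(\mathbb T^n)$ with $|DW|+|D^2W|\le A$ and*
$$\Phi(W):=W_{11}-qW+H(x,DW,D^2W)=0.$$

*Proof.* Write $\|\cdot\|$ for the $L^2$ norm. We first show that there is $c_0>0$ such that

$$\int(a^{ij}f_{ij}-qf)f\le-c_0\|f\|^2 \tag{1}$$

for all smooth $f$, whenever $a\ge0$ is a symmetric matrix field and $\delta=\|a-e_1\otimes e_1\|_{C^2}$ is small enough. Take a periodic $\varphi(x_1)$ with $\varphi'=q-1$. Then

$$\int(1-q)f^2=-\int\partial_j(\varphi a^{1j})f^2+O(\delta)\|f\|^2=2\int\varphi f\,a^{1j}f_j+O(\delta)\|f\|^2 .$$

Since $(a^{1j}f_j)^2\le a^{11}a^{ij}f_if_j$, this gives $\|f\|^2\le C\int(a^{ij}f_if_j+qf^2)$. The left side of (1) equals $-\int(a^{ij}f_if_j+qf^2)+O(\delta)\|f\|^2$, and (1) follows.

For $0<\theta\le1$, consider the inner product

$$(f,f')_\theta=\sum_{|\alpha|\le s}\theta^{2|\alpha|}\int\partial^\alpha f\,\partial^\alpha f'.$$

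We have $\theta^{|\alpha|}\|\partial^\alpha(qW)-q\partial^\alpha W\|\le C\theta\|W\|_\theta$. Fix $\theta$ so small that these commutators contribute at most $\frac{c_0}{2}\|W\|_\theta^2$ to $(\Phi(W),W)_\theta$. By the Sobolev embedding, the ball $\|W\|_\theta\le1$ is precompact in $C^{n+6}$. Choose $A$ to bound $|DW|+|D^2W|$ on this ball.

Let $W$ be smooth with $\|W\|_\theta=1$. For $|\alpha|\le s$, the chain rule gives

$$\partial^\alpha\big[H(x,DW,D^2W)\big]=H_{r_{ij}}\partial^\alpha W_{ij}+\sum_{|\beta|=s+1}b_{\alpha\beta}\,\partial^\beta W+R_\alpha .$$

The middle sum occurs only for $|\alpha|=s$. Its coefficients involve derivatives of $W$ of order at most three, and $\|b_{\alpha\beta}\|_{C^1}\le C\varepsilon_0$. Each term of $R_\alpha$ is a derivative of $H$ times a product of derivatives of $W$ of order at most $s$. At most one factor has order greater than $s/2+2=n+6$. Hence $\|R_\alpha\|\le C\varepsilon_0$.

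Consider $J=\int b_{\alpha\beta}\,\partial^\beta W\,\partial^\alpha W$. Integrate by parts $2s+1$ times, alternately moving one derivative of $\partial^\beta$ to the second factor and one derivative of $\partial^\alpha$ to the first. Each step changes the sign. It also creates an error containing $Db_{\alpha\beta}$ and two derivatives of $W$ of order $s$. At the end the two factors have been interchanged, so $J=-J+O(\varepsilon_0)$.

Now apply (1) with $a=e_1\otimes e_1+H_r$ and $f=\partial^\alpha W$. For small $\varepsilon_0$ we obtain

$$(\Phi(W),W)_\theta\le-c_0/2+C\varepsilon_0<0.$$

Let $P_k$ be the Fourier projection onto the trigonometric polynomials of degree at most $k$. On this finite-dimensional space, the vector field $P_k\Phi$ points inward along the sphere $\|W\|_\theta=1$. By Brouwer's theorem, it has a zero $W_k$ in the ball. A subsequence converges in $C^6$ to a function $W$, and all Fourier coefficients of $\Phi(W)$ vanish. ◄

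In the next proposition, the curvature obstruction behind (ii) is the one found by Lytchak and Petrunin [18, Key lemma 2.1] for geodesics in the boundary of a convex set.

**Proposition 4.** *Suppose that $n\ge3$ and the curvature of $M$ is not constant. Near some point $o$ there are a $C^6$ function $F$, with $F(o)=0$ and $dF\neq0$, and a $C^4$ unit vector field $V$ such that*

*(i) the restriction of $\nabla^2F$ to $\ker dF$ is positive semidefinite, with kernel $\mathbb RV$;*

*(ii) $\nabla_VV(o)\ne0$.*

*Proof.* By Proposition 2, choose $o$ and an orthonormal basis of $T_oM$ with $\langle R(e_2,e_1)e_1,e_n\rangle\ne0$. Let $g_\varepsilon$ be the pullback of $\varepsilon^{-2}g$ under $x\mapsto\exp_o(\varepsilon x)$. Its coefficients are smooth in $(\varepsilon,x)$ and equal $\delta_{ij}+O(\varepsilon^2)$. Let $\lambda_\varepsilon[F]$ be the least eigenvalue of $\nabla^2F$ on $\ker dF$, computed in $g_\varepsilon$. Put

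$$F_0=x_n+\tfrac12(x_2^2+\dots+x_{n-1}^2).$$

The eigenvalue $\lambda_0[F_0]=0$ is simple, with eigenvector $e_1$. Therefore, for $|x|\le1$, $|DW|+|D^2W|\le A$ and small $\varepsilon$, the eigenvalue $\lambda_\varepsilon[F_0+\varepsilon W]$ is simple and depends smoothly on $(\varepsilon,x,DW,D^2W)$. Since $D^2F_0(e_1,\cdot)=0$, its derivative in $\varepsilon$ at $0$ is $W_{11}$. Thus

$$\lambda_\varepsilon[F_0+\varepsilon W]=\varepsilon\big(W_{11}+H_\varepsilon(x,DW,D^2W)\big),\qquad \|H_\varepsilon\|_{C^s}\to0\quad(\varepsilon\to0).$$

Differentiation with respect to $D^2W$ gives $e_1\otimes e_1+(H_\varepsilon)_r=V\otimes V$, where $V$ is the unit eigenvector.

Take a cutoff $0\le\chi(x)\le1$ which is supported in the unit ball and equals $1$ near $0$, and regard $H=\chi H_\varepsilon$ as defined for $x\in\mathbb T^n$. Then

$$e_1\otimes e_1+H_r=(1-\chi)\,e_1\otimes e_1+\chi\, V\otimes V\ge0,$$

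so Lemma 2 applies for small $\varepsilon>0$. The resulting function $F=F_0+\varepsilon(W-W(0))$ satisfies $\lambda_\varepsilon[F]=0$ near $0$. Transferring $F$ to $M$ and normalizing $V$, we obtain (i).

As $\varepsilon\to0$, the directions of $V(o)$ and $\nabla F(o)$ tend to $e_1$ and $e_n$. Hence, for small $\varepsilon$, some $E\in\ker dF(o)$ satisfies $\langle R(E,V)\nabla F,V\rangle\ne0$.

Put $Q=\nabla^2F$. By (i), there is a function $\mu$ with

$$dF(V)=0,\qquad Q(V,\cdot)=\mu\,dF. \tag{2}$$

The first identity gives $dF(\nabla_EV)=-Q(E,V)=0$, and so $Q(V,\nabla_EV)=0$. Differentiating the second identity along $E$ and along $V$, we get

$$(\nabla_EQ)(V,V)=0,\qquad(\nabla_VQ)(V,E)=-Q(\nabla_VV,E).$$

The Ricci identity now yields $Q(\nabla_VV,E)=\langle R(E,V)\nabla F,V\rangle\ne0$ at $o$. This proves (ii). ◄

Until the end of the proof of Theorem 1, we fix $o,F,V,\mu$ as above. The vector $\nabla_VV(o)$ is nonzero and orthogonal to $V(o)$. Hence there are $C^4$ flow-box coordinates $(x,t,\eta)\in\mathbb R\times\mathbb R\times\mathbb R^{n-2}$, centered at $o$, with $V=\partial_x$ and $\nabla_VV(o)=\partial_t$. Define

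$$Lu:=\nabla^2u(V,V)-2\mu\,Vu=u_{xx}-a\,u_t+b\,u_x+\langle\beta,D_\eta u\rangle .$$

The coefficients are continuous, $a(o)=1$ and $\beta(o)=0$. Choose a small open ball $U$ about $o$ with closure in the chart, and then a small $\rho\in(0,1)$, so that

$$|a-1|\le\tfrac1{10},\qquad|\beta|\le\tfrac1{10},\qquad|b|\sqrt{|t|+2\rho^2}\le\tfrac1{10}\quad\text{on }U, \tag{3}$$

and so that $U$ contains the box

$$\Omega=\{|x|\le5\rho,\ |t|\le\rho^2,\ |\eta|\le3\rho^2\}.$$

Put $X=\partial\Omega\cap\{F=0\}$. Constants may depend on all these choices.

The following maximum principle is analogous to the least eigenvalue description of Euclidean convex envelopes [19].

**Lemma 3.** *The set $X$ is nonempty and $o\in\overline{\operatorname{co}}\,X$.*

*Proof.* Let $S=\Omega\cap\{F=0\}$. For a convex Lipschitz function $f$ and $\delta>0$, put $f_\delta=f+\delta\, d^2(o,\cdot)$.

Given $p\in S\setminus X$, let $\gamma$ be the geodesic with $\gamma'(0)=V(p)$. By (2), $F(\gamma(s))=O(|s|^3)$, so $\gamma(\pm s)$ lies within $O(|s|^3)$ of $S$. On the other hand,

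$$f_\delta(\gamma(s))+f_\delta(\gamma(-s))\ge2f_\delta(p)+2\delta s^2 .$$

Hence $p$ does not maximize $f_\delta$ on $S$. The maximum is therefore attained on $X$, and in particular $X\ne\emptyset$. Taking $f=d(\cdot,\operatorname{co}X)$ and letting $\delta\to0$, we get $f(o)=0$. ◄

Next we show that subsolutions of $L$ separate $o$ from smaller hulls.

**Lemma 4.** *There is $c>0$ with the following property. Let $\|u\|_{C^2(U)}\le1$, $Lu\ge0$ on $U$ and $u(o)>0$. If $u\le0$ on a nonempty set $Y\subset X$, then $d(o,\operatorname{co}Y)\ge c\,u(o)^2$.*

*Proof.* For $\Lambda\ge1$ and $0<s\le1/\Lambda$, put $\tilde u=u-\Lambda st$ and $\Psi=F+s\tilde u$. The $C^2$ norm of $\tilde u$ is bounded independently of $\Lambda$ and $s$.

Let $\xi=\alpha V+\xi'$ be a unit vector with $\xi'\perp V$ and $d\Psi(\xi)=0$. Then $dF(\xi')=-s\,d\tilde u(\xi)$. Since $Q=\nabla^2F$ is uniformly positive on $\ker dF\cap V^\perp$, we have $Q(\xi',\xi')\ge c|\xi'|^2-Cs^2$. By (2) and $\alpha^2=1-|\xi'|^2$,

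$$\begin{aligned}\nabla^2\Psi(\xi,\xi)&=2\alpha\mu\,dF(\xi')+Q(\xi',\xi')+s\nabla^2\tilde u(\xi,\xi)\\&\ge sL\tilde u+c|\xi'|^2-Cs|\xi'|-Cs^2\\&\ge sL\tilde u-C_1s^2,\end{aligned}$$

where $C_1$ does not depend on $\Lambda$. Moreover, $L\tilde u\ge\Lambda sa\ge\Lambda s/2$. Fix $\Lambda>2C_1$. Then Lemma 1 applies to $\Psi$.

We have $\Psi\le Cs^2$ on $Y$, and hence on $\operatorname{co}Y$, while $\Psi(o)=s\,u(o)$. The functions $\Psi$ are uniformly Lipschitz on $U$. It remains to take for $s$ a small fixed multiple of $u(o)$. ◄

We can now prove the first main theorem.

**Theorem 1.** *Let $M$ be a Hadamard manifold of dimension at least $3$ whose sectional curvature is not constant. There are a compact set $X$ of arbitrarily small diameter, a point $o\in\overline{\operatorname{co}}\,X$ and $c>0$ such that*

*(i) $d(o,\operatorname{co}Y)\ge cN^{-20}$ for every $N$ and every $Y\subset X$ with $1\le|Y|\le N$;*

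*(ii) every closed set $Y\subset X$ with $o\in\overline{\operatorname{co}}\,Y$ has positive one-dimensional Hausdorff measure, and so is uncountable.*

*Proof.* Take $X$ and $o$ as in Lemma 3. Let $Y\subset X$ be nonempty, and suppose that the coordinate $x$ takes no value on $Y$ in an interval

$$I=(x_0-\sqrt6\,h,\ x_0+\sqrt6\,h)\subset[-\rho,\rho].$$

We claim that

$$d(o,\operatorname{co}Y)\ge ch^{20}. \tag{4}$$

This implies both assertions. If $|Y|\le N$, there is such an interval of length $2\rho/(N+1)$. If $Y$ is closed and $o\in\overline{\operatorname{co}}\,Y$, then (4) shows that the Lipschitz image $x(Y)$ contains $[-\rho,\rho]$.

To prove (4), we use a spreading barrier of the kind familiar from parabolic equations [15]. Put $\sigma=t+\rho^2+h^2$ and, where $\sigma>0$,

$$y=1-\frac{(x-x_0)^2}{6\sigma},\qquad\varphi=\sigma^{-2}y_+^3 .$$

Where $y>0$, direct differentiation gives

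$$\sigma^3(\varphi_{xx}-\varphi_t)=y(4-8y+5y^2)\ge\tfrac45y,\qquad\sigma^3|\varphi_t|\le3y,\qquad\sigma^3|\varphi_x|\le\sqrt{6\sigma}\,y .$$

By (3), $L\varphi\ge0$ on $U\cap\{\sigma>0\}$. Also by (3), the function

$$\psi=\Big(t-\rho^2+\sqrt{\rho^4+|\eta|^2}\Big)_+^3$$

satisfies $L\psi\le0$.

Choose a smooth $\chi:\mathbb R\to[0,1]$ which vanishes on $(-\infty,\frac14]$ and equals $1$ on $[\frac12,\infty)$. Define on $U$

$$v=\chi(\sigma/h^2)\,\varphi+C_2h^{-10}(-\rho^2-t)_+^3-h^{-4}\rho^{-6}\psi,$$

where the first term is zero for $\sigma\le0$. The image of the first term under $L$ can be negative only where $h^2/4\le\sigma\le h^2/2$, and there it is at least $-Ch^{-6}$. The function

$$L\big[(-\rho^2-t)_+^3\big]=3a(h^2-\sigma)_+^2$$

is nonnegative, and it is at least $h^4/2$ in that region. Hence $Lv\ge0$ on $U$ for a large $C_2$ independent of $h$. Moreover, $\|v\|_{C^2(U)}\le Ch^{-10}$.

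On $\Omega$ we have $v=\varphi-h^{-4}\rho^{-6}\psi$ and $0\le\varphi\le h^{-4}$. We check the faces of $\Omega$:

- If $t=\rho^2$ or $|\eta|=3\rho^2$, then $\psi\ge\rho^6$.
- If $|x|=5\rho$, then $(x-x_0)^2\ge16\rho^2>6\sigma$, so $\varphi=0$.
- If $t=-\rho^2$ and $x\notin I$, then $\varphi=0$.

Thus $v\le0$ on $Y$. At $o$ we have $\psi=0$, $y\ge5/6$ and $\sigma\le2\rho^2$, so $v(o)\ge c$. Lemma 4, applied to $u=v/(Ch^{-10})$, gives (4). ◄

As a consequence, we obtain the full answer to the question of [16].

**Theorem 2.** *For a Hadamard manifold $M$ of dimension $n$, the following statements are equivalent:*

*(i) $n\le2$, or $M$ has constant sectional curvature;*

*(ii) the Carathéodory number of $M$ is at most $n+1$;*

*(iii) the Carathéodory number of $M$ is finite;*

*(iv) for every compact $X$, each point of $\overline{\operatorname{co}}\,X$ lies in the closed convex hull of a finite subset of $X$;*

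*(v) $N^{20}\Delta_N(X)\to0$ for every nonempty compact $X$.*

*Proof.* Proposition 3 gives (i)⇒(ii), and (ii)⇒(iii)⇒(v) is immediate.

Assume (iii), with Carathéodory number $N$, and let $p\in\overline{\operatorname{co}}\,X$. Then $p=\lim p_k$, where $p_k\in\operatorname{co}Y_k$ for some $N$-tuples $Y_k$ in $X$. Along a subsequence, $Y_k$ converges to a tuple $Y$. By Proposition 1(i),

$$d(p_k,\operatorname{co}Y)\le\max_{y\in Y_k}d(y,\operatorname{co}Y)\to0,$$

which proves (iv). Finally, by Theorem 1, each of (iv) and (v) implies (i). ◄

**Remark 1.** *Theorem 1 holds in a small convex ball of any connected Riemannian manifold of dimension at least $3$ and nonconstant curvature, for example $\mathbb{CP}^2$. On a small ball, $d^2(o,\cdot)$ is still strongly convex, so only the function $d(\cdot,\operatorname{co}X)$ in Lemma 3 must be replaced. By Kendall [13], a sufficiently small closed ball $B$ admits a continuous convex function $\Theta\ge0$ on $B\times B$ vanishing exactly on the diagonal. The function $f=\min\{\Theta(\cdot,y):y\in\overline{\operatorname{co}}\,X\}$ is convex, hence locally Lipschitz in the interior of $B$, and vanishes exactly on $\overline{\operatorname{co}}\,X$.*

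On a fixed manifold, the error $\Delta_N$ also has a polynomial upper bound. The proof adapts the net argument of Dudley [7] and of Bronshtein and Ivanov [5].

**Proposition 5.** *If $n\ge2$ and $X\subset M$ is nonempty and compact, then $\Delta_N(X)\le C(M,X)\,N^{-2/(n-1)}$.*

*Proof.* Let $\pi$ be the projection onto $K=\overline{\operatorname{co}}\,X$. Let $\Sigma$ be a metric sphere enclosing $K$, at distance at least $1$ from it. For $0<\delta<1$, choose a $\delta$-net of $\Sigma\cap\pi^{-1}(X)$ with at most $C\delta^{1-n}$ points. Let $Y$ consist of their projections and one arbitrary point of $X$.

The convex function $f=d(\cdot,\operatorname{co}Y)$ attains its maximum over $K$ at some $x\in X$. Suppose that $f(x)>0$, and let $\nu$ be the unit vector $\nabla f(x)$. Then

$$f(y)\ge f(x)+\langle\nu,\exp_x^{-1}y\rangle\quad\text{for all }y.$$

In particular, $\langle\nu,\exp_x^{-1}y\rangle\le0$ on $K$. So the ray in the direction $\nu$ meets $\Sigma$ at a point $z$ with $\pi(z)=x$.

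Take a net point $z'$ within $\delta$ of $z$, and put $y=\pi(z')\in Y$. Then $d(x,y)\le\delta$ and $\langle\exp_y^{-1}z',\exp_y^{-1}x\rangle\le0$. Parallel transport to $x$ takes these two vectors to $\exp_x^{-1}z+O(\delta)$ and $-\exp_x^{-1}y$. Hence $\langle\nu,\exp_x^{-1}y\rangle\ge-C\delta^2$. Since $f(y)=0$, we get $f(x)\le C\delta^2$. ◄

The exponent $20$ has not been optimized, and we do not determine the best exponent in fixed dimension. The best dimension-free order is determined in the next two subsections.

### 3.1. A dimension-free Carathéodory theorem

In this subsection, the sectional curvature of $M$ is at least $-\kappa$, where $\kappa>0$, and all constants depend only on $\kappa$. We use the almost linear functions of Jost and Karcher [11].

**Lemma 5.** *Let $B$ be the closed ball with center $x$ and radius $r$.*

*(i) For each unit vector $u\in T_xM$, there is a smooth function $\ell$ with $\ell(x)=0$ such that $|\nabla^2\ell|\le\kappa r$ and $|\ell-\langle u,\exp_x^{-1}(\cdot)\rangle|\le\kappa r^3$ on $B$.*

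*(ii) If $y,y_i\in B$ and $\sum\lambda_i\exp_y^{-1}y_i=0$ for a probability vector $(\lambda_i)$, then*
$$\Big|\sum\lambda_i\exp_x^{-1}y_i-\exp_x^{-1}y\Big|\le4\kappa r^3 .$$

*Proof.* Put $z_\pm=\exp_x(\pm ru)$ and $\ell=\big(d^2(z_-,\cdot)-d^2(z_+,\cdot)\big)/(4r)$. Then $\ell(x)=0$ and $\nabla\ell(x)=u$. Proposition 1(iii) bounds the operator norm of the Hessian, and Taylor's formula at $x$ completes (i). Taylor's formula at $y$ gives $|\sum\lambda_i\ell(y_i)-\ell(y)|\le2\kappa r^3$. Since $u$ is arbitrary, (ii) follows. ◄

Let $X\subset M$ be finite and nonempty. The sets $X_j$ are compact. Put $f_j=d(\cdot,X_j)$. By Proposition 1(i), every geodesic $\gamma:[0,1]\to M$ satisfies

$$f_{j+1}(\gamma(t))\le(1-t)f_j(\gamma(0))+tf_j(\gamma(1)). \tag{5}$$

We consider the local envelopes

$$E_j^r(x)=\inf\Big\{\sum\lambda_if_j(\exp_x\xi_i):\ |\xi_i|\le r,\ \sum\lambda_i\xi_i=0\Big\},$$

where $(\lambda_i)$ ranges over finite probability vectors. They are nonincreasing in $r$, and $\max(0,f_j-r)\le E_j^r\le f_j$.

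The next lemma shows that two rounds of joining points shrink the radius by a fixed factor, whatever the dimension.

**Lemma 6.** *If $0<r\le1$, then $E_{j+2}^{r/\sqrt2}\le E_j^r+Cr^3$.*

*Proof.* Fix $x$ and put $\tilde f_j=f_j\circ\exp_x$. By (5), Lemma 5(ii) and the Lipschitz bound for $\exp_x$,

$$\tilde f_{j+1}((1-t)\xi+t\xi')\le(1-t)\tilde f_j(\xi)+t\tilde f_j(\xi')+Cr^3\qquad(|\xi|,|\xi'|\le r). \tag{6}$$

Let $v$ be a subgradient at $0$ of the convex envelope of $\tilde f_{j+2}$ on the ball of radius $r/\sqrt2$. Then

$$E_{j+2}^{r/\sqrt2}(x)\le\tilde f_{j+2}(\xi)-\langle v,\xi\rangle\qquad(|\xi|\le r/\sqrt2). \tag{7}$$

Take a family $(\lambda_i,\xi_i)$ admissible for $E_j^r(x)$, with value $e$. Consider the polytope of probability vectors for which the numbers $\tilde f_j(\xi_i)-\langle v,\xi_i\rangle$ have mean $e$. It contains $(\lambda_i)$, and each of its vertices has at most two nonzero entries. Let $\zeta_k$ be the means of the $\xi_i$ with respect to these vertices. Then $|\zeta_k|\le r$ and, by (6),

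$$\tilde f_{j+1}(\zeta_k)-\langle v,\zeta_k\rangle\le e+Cr^3 .$$

Since $0$ is a convex combination of the $\zeta_k$, two of them, possibly equal, have nonpositive inner product. Their midpoint has norm at most $r/\sqrt2$. Applying (6) and (7) at this midpoint gives $E_{j+2}^{r/\sqrt2}(x)\le e+2Cr^3$. ◄

**Lemma 7.** *There is $r_0=r_0(\kappa)>0$ with the following property. Let $r\le r_0$, let $d(x,y_i)\le r$, and suppose that $|\sum\lambda_i\exp_x^{-1}y_i|\le2\kappa r^3$ for a probability vector $(\lambda_i)$. Then*
$$E_{j+12}^{r/2}(x)\le\sum\lambda_iE_j^r(y_i)+Cr^3 .$$

*Proof.* Choose $r_0$ with $3r_0\le1$ and $34\kappa r_0^2\le1$. For each $i$, take a family admissible for $E_j^r(y_i)$, with weights $\lambda_{ik}$ and points $y_{ik}\in M$. The vectors $\exp_x^{-1}y_{ik}$ have norm at most $2r$. By Lemma 5(ii), their mean with weights $\lambda_i\lambda_{ik}$ has norm at most $34\kappa r^3\le r$.

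Subtracting this mean produces a family admissible for $E_j^{3r}(x)$, and changes the values of $f_j$ by at most $Cr^3$. Therefore

$$E_j^{3r}(x)\le\sum\lambda_iE_j^r(y_i)+Cr^3.$$

Six applications of Lemma 6 reduce the radius to $3r/8\le r/2$. ◄

**Theorem 3.** *For every $\kappa>0$ there is $C(\kappa)$ with the following property. If $M$ is a Hadamard manifold of any dimension with sectional curvature at least $-\kappa$, and $X\subset M$ is nonempty with $\operatorname{diam}X\le1$, then*
$$\Delta_N(X)\le\frac{C(\kappa)}{\sqrt{\log N}}\qquad(N\ge2).$$

*Proof.* We may assume that $X$ is finite. Fix $o\in X$ and $Z=X_J$, where $J$ is arbitrary. The function $w=2-d^2(o,\cdot)$ satisfies $1\le w\le2$ and $|\nabla w|\le2$ on $Z$. Starting from $r_0$ as in the proof of Lemma 7, put $r_{k+1}=r_k(1-r_k^2/8)$. We prove by induction that

$$E_{12k}^{r_k}\le\Lambda r_kw\quad\text{on }Z, \tag{8}$$

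where $\Lambda$ depends only on $\kappa$. For $k=0$ it suffices that $\Lambda r_0\ge1$.

Assume (8), write $r=r_k$, and fix $x\in Z$. Let $B$ be the closed ball of radius $r$ about $x$, and put

$$Z'=(Z\cap\partial B)\cup(X\cap B).$$

For a unit vector $u\in T_xM$, take $\ell$ from Lemma 5. The function $\ell+\kappa r\,d^2(x,\cdot)$ is strictly convex on $B$ and vanishes at $x$. Each point of $Z\setminus X$ is interior to a nonconstant segment in $Z$. Hence the maximum of this function on $Z\cap B$ is attained at some $y\in Z'$, and this point satisfies $\langle u,\exp_x^{-1}y\rangle\ge-2\kappa r^3$. Since $u$ is arbitrary, separation in $T_xM$ gives points $y_i\in Z'$ and a probability vector $(\lambda_i)$ with

$$\Big|\sum\lambda_i\exp_x^{-1}y_i\Big|\le2\kappa r^3 .$$

Every $y\in Z'$ satisfies

$$E_{12k}^r(y)\le\Lambda r\big(w(x)+\langle\nabla w(x),\exp_x^{-1}y\rangle-r^2\big).$$

For $y\in\partial B$, this follows from (8) and $\nabla^2w\le-2g$. For $y\in X$, the left side is zero and the bracket is at least $w(y)-r^2\ge0$.

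Since $r_{k+1}\ge r/2$ and $4\kappa r^3\le r^2/2$ after decreasing $r_0$ if necessary, Lemma 7 gives

$$E_{12k+12}^{r_{k+1}}(x)\le\Lambda r\big(w(x)-r^2/2\big)+Cr^3 .$$

If $\Lambda\ge4C$, the right side is at most $\Lambda r(w(x)-r^2/4)\le\Lambda r_{k+1}w(x)$. This proves (8).

Finally, $r_{k+1}^{-2}\ge r_k^{-2}+\frac14$, so $r_k\le2/\sqrt k$. As $J$ was arbitrary, every $p\in\operatorname{co}X$ satisfies

$$d(p,X_{12k})\le E_{12k}^{r_k}(p)+r_k\le\frac{2(2\Lambda+1)}{\sqrt k}.$$

For $N\ge2^{12}$, take the largest $k$ with $2^{12k}\le N$. For smaller $N$, use $\Delta_N(X)\le1$. ◄

### 3.2. Optimality of the rate

We now place a binary tree of nearly geodesic arcs on a convex hypersurface in a perturbed hyperbolic space. In this subsection, all constants are absolute, and tensors are measured in Euclidean operator norms.

Let $m$ be a large integer and $h=1/(4\sqrt m)$. Let $\mathcal E$ be the Euclidean space with an orthonormal basis $e_w$ indexed by the words $w$ of length less than $m$ in the symbols $+,-$. Define

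$$p_\emptyset=0,\qquad p_{w\pm}=p_w\pm he_w .$$

The points $p_w$ with $w$ of length $m$ are called leaves. They have norm $1/4$.

Fix a smooth even function $\chi$ which equals $1$ on $[-1,1]$, vanishes outside $[-2,2]$, and is nonincreasing on $[0,\infty)$. Define diagonal operators $B(y)$ on $\mathcal E$ by

$$B(y)e_w=\chi\big(|y-p_w|^2/h^2\big)\,e_w .$$

Then $0\le B\le I$. Because $B$ is diagonal, $\|D^kB\|\le Ch^{-k}$ for $k=1,2$.

**Lemma 8.** *Let $Y$ be a nonempty set of leaves with $576\log|Y|\le m$. There is a smooth function $u$ on $\mathcal E$ such that $|Du|\le1$ on the unit ball and*
$$D^2u\ge\tfrac14I-2(I-B),\qquad u(0)-\max_Yu\ge\tfrac1{128}.$$

*Proof.* Put $\lambda=1/(72h^2)=2m/9$ and

$$G_0(y)=\frac1\lambda\log\sum_{a\in Y}e^{\lambda\langle y,a\rangle},\qquad G(y)=\min_{y'}\Big(G_0(y')+\tfrac12|y-y'|^2\Big).$$

The function $G_0$ is smooth and convex, with $|DG_0|\le\frac14$ and $D^2G_0(\xi,\xi)\le\lambda\max_{a\in Y}\langle\xi,a\rangle^2$. The minimizer $y'$ solves $y=y'+DG_0(y')$. Thus $G$ is smooth, $DG(y)=DG_0(y')$, and $D^2G(y)=P(I+P)^{-1}$ with $P=D^2G_0(y')$. Consequently,

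$$0\le D^2G\le I,\qquad D^2G(\xi,\xi)\le\lambda\max_{a\in Y}\langle\xi,a\rangle^2 .$$

The nonzero coordinates of a leaf $a$ equal $\pm h$ and are indexed by its ancestors. Two ancestors at depths $i,j$ are at distance $h\sqrt{|i-j|}$. So at most nine of them lie within $\sqrt2h$ of a given point $y$, and $|B(y)a|^2\le9h^2$. Splitting $\xi=B\xi+(I-B)\xi$, we obtain

$$D^2G(\xi,\xi)\le18\lambda h^2|\xi|^2+2|(I-B)\xi|^2\le\tfrac14|\xi|^2+2\langle(I-B)\xi,\xi\rangle .$$

Hence $u=\frac14|y|^2-G$ satisfies the required bounds on its derivatives.

For $a\in Y$, the inequality $G_0\ge\langle\cdot,a\rangle$ gives $G(a)\ge\frac12|a|^2$, so $u(a)\le-\frac1{64}$. Finally, $u(0)\ge-\lambda^{-1}\log|Y|\ge-\frac1{128}$. ◄

**Theorem 4.** *There is an absolute constant $c>0$ with the following property. For all $\delta\in(0,1)$ and $N\ge2$, there are a Hadamard manifold, of finite dimension depending on $N$ and with sectional curvature in $[-1-\delta,-1+\delta]$, and a finite subset $X$ with $\operatorname{diam}X\le1$ such that*
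$$\Delta_N(X)\ge\frac{c\,\delta}{\sqrt{\log N}} .$$

*Proof.* Take $m=\max(m_0,\lceil576\log N\rceil)$, where $m_0$ is a large absolute constant.

*Step 1: the metric.* On the open unit ball of $\mathcal E\times\mathbb R$, with points $x=(y,z)$, consider the Klein metric

$$g_0=\frac{|dx|^2}{1-|x|^2}+\frac{\langle x,dx\rangle^2}{(1-|x|^2)^2},\qquad g_0^{-1}=(1-|x|^2)(I-x\otimes x).$$

It has curvature $-1$, and its Christoffel form $\Gamma_0(\xi,\xi)$ is a multiple of $\xi$. Write $\xi_y$ for the $\mathcal E$-component of a vector $\xi$. For $\varepsilon\in(0,1)$, put $\tau=\varepsilon h$ and

$$F=z+\tfrac\tau2|y|^2,\qquad\zeta(s)=s\chi(s/h),\qquad\tilde B(\xi,\omega)=\frac{\langle B(y)\xi_y,\omega_y\rangle}{1-|y|^2}.$$

Note that $\zeta'\le1$ and $|\zeta^{(k)}|\le Ch^{1-k}$ for $k\le2$. Define

$$g=g_0-2\tau\,\zeta(F)\,\tilde B .$$

The perturbation is supported in $\mathcal K=\{|y|\le\frac13,\ |z|\le3h\}$, and $\|D^k(g-g_0)\|\le C\varepsilon h^{2-k}$ for $k\le2$. Thus $g$ is a complete Riemannian metric. In coordinates, with $\Gamma$ the Christoffel form of $g$,

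$$\begin{aligned}g(R(\xi,\omega)\omega,\xi)={}&D^2_{\xi\omega}g(\xi,\omega)-\tfrac12D^2_{\xi\xi}g(\omega,\omega)-\tfrac12D^2_{\omega\omega}g(\xi,\xi)\\&+g(\Gamma(\xi,\omega),\Gamma(\xi,\omega))-g(\Gamma(\xi,\xi),\Gamma(\omega,\omega)).\end{aligned}$$

Every term is controlled by operator norms. Hence the sectional curvatures of $g$ lie within $C\varepsilon$ of $-1$, independently of the dimension. Take $\varepsilon=c\delta$ with $c$ small. We obtain a Hadamard manifold with the required curvature bounds.

Let $\nabla^0$ be the connection of $g_0$ and $T=\nabla-\nabla^0$. The Koszul formula gives

$$\begin{aligned}g(T(\xi,\xi),\omega)={}&\tau\zeta'(F)\big[\tilde B(\xi,\xi)\,dF(\omega)-2\,dF(\xi)\,\tilde B(\xi,\omega)\big]\\&+\tau\zeta(F)\big[(\nabla^0_\omega\tilde B)(\xi,\xi)-2(\nabla^0_\xi\tilde B)(\xi,\omega)\big].\end{aligned} \tag{9}$$

Write $\hat y=(y,-\tau|y|^2/2)$ for the lift of $y$ to $\{F=0\}$, and let $X$ be the set of lifted leaves. Each of them is within $\operatorname{artanh}\frac14+O(h)<\frac12$ of the origin, so $\operatorname{diam}X\le1$.

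*Step 2: the origin is close to $\operatorname{co}X$.* Let $\gamma(s)$ be the lift of $p_w+se_w$, $|s|\le h$. Along $\gamma$ we have

$$F=0,\qquad Be_w=e_w,\qquad\ddot\gamma=-\tau\partial_z,\qquad\nabla F=(1-|y|^2)\partial_z+O(\tau).$$

By (9), $T(\dot\gamma,\dot\gamma)=\tau\partial_z+O(\tau^2)$. Hence $\nabla_{\dot\gamma}\dot\gamma$ is a multiple of $\dot\gamma$ up to $O(\tau^2)$. So $\gamma$ has geodesic curvature at most $C\tau^2$ and length at most $Ch$.

The function $f=d(\cdot,\operatorname{co}X)$ is convex and $1$-Lipschitz. Comparison with tangent geodesics shows that its lower symmetric second derivative along $\gamma$, with respect to arc length, is at least $-C\tau^2$. Therefore

$$f(\hat p_w)\le\max\{f(\hat p_{w+}),f(\hat p_{w-})\}+C\tau^2h^2 .$$

Iterating over the $m$ levels gives

$$d(0,\operatorname{co}X)\le C\tau^2. \tag{10}$$

*Step 3: the origin is far from all hulls of $N$ points.* Let $Y$ be a nonempty set of at most $N$ leaves, with lift $\hat Y$. Take $u$ from Lemma 8 and put $\Psi=F+\frac\tau2u(y)$. Then $d\Psi=dz+O(\tau)$.

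Let $\xi$ be a Euclidean unit vector with $d\Psi(\xi)=0$. Then $|\xi_y|^2\ge\frac12$, $dF(\xi)=O(\tau)$ and $d\Psi(\Gamma_0(\xi,\xi))=0$. By Lemma 8,

$$\nabla^2\Psi(\xi,\xi)\ge\tau\langle B\xi_y,\xi_y\rangle+\frac\tau{16}-g(T(\xi,\xi),\nabla\Psi).$$

Outside $\mathcal K$, the last term vanishes. On $\mathcal K$, apply (9) with

$$\omega=\nabla\Psi=(1-|y|^2)\partial_z+O(h).$$

The first bracket in (9) equals $\langle B\xi_y,\xi_y\rangle+O(h)$. The second bracket is $O(1)$. Indeed, $\tilde B$ is independent of $z$ and has no $dz$ components, so the $\partial_z$ part of $\omega$ contributes only bounded Christoffel terms. The remaining part of $\omega$ contributes $O(h)\cdot O(h^{-1})$. Since $\zeta'\le1$ and $|\zeta|\le2h$, we conclude that

$$\nabla^2\Psi(\xi,\xi)\ge\tau\big(\tfrac1{16}-Ch\big)>0 .$$

Lemmas 1 and 8 now give $\Psi\le\Psi(0)-\tau/256$ on $\operatorname{co}\hat Y$. As $\Psi$ is $C$-Lipschitz for $g$, we get $d(0,\operatorname{co}\hat Y)\ge c\tau$. Together with (10), this yields

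$$\Delta_N(X)\ge c\tau-C\tau^2\ge c\tau/2$$

for large $m_0$. Since $\tau=\varepsilon/(4\sqrt m)$, the theorem follows. ◄

### 3.3. An application to KKM maps

Let $K\subset M$ be convex. Recall that $G:K\to2^K$ is a KKM map if $\operatorname{co}Y\subset\bigcup_{y\in Y}G(y)$ for every finite $Y\subset K$. We call $G$ an $N$-KKM map if this holds whenever $|Y|\le N$. Put

$$G_\varepsilon(x)=\{p\in K:d(p,G(x))\le\varepsilon\}.$$

The following corollary describes when the KKM hypothesis of [6, 21] can be verified on subsets of bounded size.

**Corollary 1.** *Let $M$ be a Hadamard manifold of dimension $n$.*

*(i) If $n\le2$ or the curvature is constant, every $(n+1)$-KKM map is a KKM map.*

*(ii) Otherwise, for every $N$, some compact convex subset of $M$ carries a closed-valued $N$-KKM map which is not a KKM map.*

*(iii) Suppose that the curvature is at least $-\kappa$, $\operatorname{diam}K\le1$, and $G$ is an $N$-KKM map with $N\ge2$. Then $G_\varepsilon$ is a KKM map for every $\varepsilon>C(\kappa)/\sqrt{\log N}$. For $\kappa>1$, this order cannot be improved uniformly in the dimension.*

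*Proof.* Assertion (i) follows from Proposition 3, and the first part of (iii) follows from Theorem 3.

For the rest, let $X$ be compact and $0<r<\Delta_N(X)$. Choose $p\in\operatorname{co}X$ at distance greater than $r$ from the hull of every subset of $X$ with at most $N$ points. Put $K=\overline{\operatorname{co}}\,X$. Define $G(x)=\{y\in K:d(y,p)\ge r\}$ for $x\in X$, and $G(x)=K$ otherwise.

This is a closed-valued $N$-KKM map. Since $p$ lies in the hull of a finite subset of $X$, the map $G_\varepsilon$ is not KKM for $0\le\varepsilon<r$. Taking $X$ from Theorems 1 and 4 completes the proof. ◄
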